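\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\llm}{\mathrm{LLM}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{On the Optimal Rate of Sequential Test-Time Compute:\\
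Anchored Sampling and Instance-Wise Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential test-time compute (TTC), earlier answers of a large language model (LLM) are placed in its context to steer later ones. Yu, Di, Gu and Zhou analyzed this procedure for an LLM that is a mixture of reference policies, assuming that all high-reward answers favor one policy by a margin. Their upper and lower bounds differ by an unbounded factor. We close the gap. A two-batch algorithm with no tuning parameter attains the minimax sample complexity up to an absolute constant, for every context window, and its guarantee holds for all comparators and accuracies. We then remove the margin assumption. Given access to exact likelihoods, one algorithm matches, on every instance with $K$ reference policies, the best strategy tailored to that instance, using asymptotically $K$ times as many generations. The factor $K$ is exact, and without likelihoods no function of $K$ suffices.
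\end{abstract}

\section{Introduction}

Test-time compute (TTC) improves the output of a fixed large language model (LLM) by generating several answers and scoring them with a reward model. Best-of-$n$ (BoN) draws the answers independently and keeps the best. A sequential method may also show the model its earlier answers, and so change the distribution of the next one.

\citet{yu2025} gave a model in which this provably helps. The LLM is a Bayesian mixture of reference policies, and its context determines the posterior over them. They assume that every answer with reward at least $\gamma^\star$ is at least $e^{\Delta}$ times as likely under one policy $\tau^\star$ as under any other. Let $\rho$ be the prior weight of $\tau^\star$, and let $p$ be the probability that the LLM reaches reward $\gamma^\star$ from the prompt alone. Let $M_0$ and $M_\star$ be the rejection thresholds (Definition~\ref{def:M}) that govern the cost of BoN run on the LLM and on $\tau^\star$, respectively. Their main theorem states that reward-filtered sequential BoN (RF-SeqBoN) has regret $O(\epsilon)$ after
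\[
\mathrm{polylog}(1/\epsilon)\cdot\Big(M_\star+\sqrt{\bar n\,(M_0-M_\star)}\Big)
\quad\text{queries, where}\quad
\bar n=\frac{\log(1/(\epsilon\rho))}{\Delta\, p},
\]
in the regime $M_0>\bar n$. To our knowledge this is the best guarantee known in the model. Their lower bound is $M_\star$, which can be smaller by an arbitrary factor. This leaves a first question:
\begin{center}
\textit{How many queries does sequential TTC need under the margin assumption?}
\end{center}
The assumption is also fragile, since a single high-reward answer that favors another policy violates it. Hence our second question:
\begin{center}
\textit{Without the assumption, can one algorithm compete with every strategy on every instance?}
\end{center}
We answer both. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item \textbf{Limits of sequential TTC.} Suppose that a context holds at most $L$ answers. We prove that order
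\begin{equation}\label{eq:rate}
\min\Big\{M_0,\ \frac1p+M_\star\Big(1+\frac{1-\rho}{\rho}\,e^{-L\Delta}\Big)\Big\}\log\frac1\epsilon
\end{equation}
queries are necessary. The bound holds for every feasible combination of the parameters with success probabilities at most $1/2$ (Theorem~\ref{thm:lower}).

\item \textbf{A minimax optimal algorithm.} \emph{Anchored BoN} attains \eqref{eq:rate} with two parallel batches and no knowledge of $\gamma^\star$, $\Delta$ or $\rho$ (Theorem~\ref{thm:main}). With contexts no longer than those of RF-SeqBoN, it needs $O((1/p+M_\star)\log(1/\epsilon))$ queries. On a family where the earlier bound grows like $\sqrt{\rho^{-1}\log(1/\rho)}$, ours is a constant. The guarantee covers every comparator and every $\epsilon$, an extension that \citet{yu2025} left open. It degrades gradually when only a fraction of the high-reward answers satisfy the margin (Theorem~\ref{thm:fraction}).

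\item \textbf{Instance-wise optimality with no margin.} Suppose that the algorithm can also evaluate likelihoods. For any reward and any $K$ reference policies, \emph{Envelope BoN} with $(1+o(1))Kn$ generations matches every $n$-query algorithm, even one designed with full knowledge of the instance (Theorem~\ref{thm:env}). The factor $K$ cannot be reduced (Theorem~\ref{thm:K}). Without likelihoods the best factor is unbounded already for $K=2$ (Theorem~\ref{thm:rewardonly}).
\end{itemize}

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:upper} presents the matching algorithm. Section~\ref{sec:nomargin} drops the margin assumption, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix. They do not rely on any result of \citet{yu2025}.

\paragraph{Notation.}
Logarithms are natural unless marked otherwise. We write $[n]=\{1,\dots,n\}$ and $H_k=\sum_{j\le k}1/j$, and $\lesssim$ hides an absolute constant. Inequalities between measures are pointwise. For a list $h$ of answers and a policy $\pi$, we let $\pi(h)$ be the product of $\pi(a)$ over the entries $a$ of $h$. The list of $L$ copies of $a$ is $a^L$.

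\section{Related Work}

\paragraph{Parallel TTC.}
BoN is a standard way to use a reward model at inference \citep{stiennon2020}. \citet{huang2025} bound its regret through the $\cE_M$-divergence, building on the analysis of rejection sampling by \citet{block2023}. Our Lemma~\ref{lem:bon} is a version of their bound for adaptive proposals. \citet{sriraman2026} show that tuned BoN is optimal for win-rate, and \citet{di2026} treat Pass@$k$. In these works the sampling distribution is fixed.

\paragraph{Sequential TTC.}
Revising earlier answers can help in practice \citep{madaan2023,snell2024}, although the revisions may become trapped in a small set of answers \citep{rance2026}. \citet{li2026} analyze a two-stage search over intermediate states under Gaussian reward tails. Anchored BoN has the same explore-then-exploit shape. \citet{wolf2026} study sampling complexity in a different model, where reflection on earlier attempts reweights the generator.

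\paragraph{Theory of TTC in mixture models.}
The closest work is \citet{yu2025}, whose model follows the Bayesian view of in-context learning \citep{xie2022}. We take from them the model, the margin assumption, and the posterior estimate of Lemma~\ref{lem:post}, which they adapt from \citet{hu2024}. They also note, as motivation, that many copies of the optimal answer would drive the posterior to $\tau^\star$. Their algorithms, however, enter each generation in the context only once. In statistics, sharpening a posterior by duplicating observations is known as data cloning \citep{lele2007}. Our rule for choosing an answer by its rank is a form of power-law ranking selection from evolutionary computation \citep{dang2022}.

Envelope BoN draws on three further ideas. Representing a low-rank sequence model by a few contexts is central to learning with conditional queries \citep{kakade2023,liu2024}. Dominating a family of distributions by a single one goes back to universal coding \citep{shtarkov1987}. Recovering a finitely supported measure from its moments is Prony's classical method. We do not learn the model, and none of our bounds depends on the number of possible answers.

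\section{Preliminaries}\label{sec:prelim}

\paragraph{Task Description.}
All statements concern one prompt $x$, which we omit from the notation. There is a finite set $\cA$ of answers and a reward $r:\cA\to[-1,1]$. Given a \emph{context} $h$, which is a list of answers appended to the prompt, the LLM draws an answer from $\pi_\llm(\cdot\mid h)$.

\begin{definition}[Sequential algorithm with window $L$, after \citealt{yu2025}]\label{def:alg}
At each step $i\in[n]$, a possibly randomized algorithm chooses a context $h_i$ made of at most $L$ previously generated answers, with repetitions allowed. It then observes $a_i\sim\pi_\llm(\cdot\mid h_i)$ and $r(a_i)$. Each step is one \emph{query}. The output is some $\hat a\in\{a_1,\dots,a_n\}$. An \emph{unrestricted} algorithm may use arbitrary elements of $\cA$ in its contexts and as its output.
\end{definition}

Throughout, $L\ge1$ is an integer. For a comparator distribution $\pi^\star$ on $\cA$, let
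\[
\Reg(\Alg):=\EE_{a\sim\pi^\star}[r(a)]-\EE[r(\hat a)].
\]
In all our lower bounds $r$ has a unique maximizer $a^\star$, with $r(a^\star)=1$, and $\pi^\star$ is the point mass at $a^\star$. Our upper bounds need neither condition.

\begin{definition}[$\cE_M$-divergence, \citealt{huang2025}]\label{def:M}
Let $\cE_M(\pi^\star,\pi):=\sum_a\max\{0,\pi^\star(a)-M\pi(a)\}$. The rejection threshold $M^\epsilon(\pi)$ is the least $M\ge1$ with $\cE_M(\pi^\star,\pi)\le\epsilon$, or $\infty$ if there is none.
\end{definition}

\paragraph{Pretraining of LLM.}
A pretraining trajectory is produced by drawing an index $\tau\in[K]$ with probability $\rho_\tau>0$, and then drawing answers independently from the reference policy $\pi_\tau$. The following assumption, in force throughout, says that the LLM predicts this process exactly.

\begin{assumption}[Realizability, \citealt{yu2025}]\label{ass:real}
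Let $P(h):=\sum_\tau\rho_\tau\pi_\tau(h)$. Whenever $P(h)>0$,
\[
\pi_\llm(\cdot\mid h)=\sum_{\tau\in[K]}w(\tau\mid h)\,\pi_\tau,
\qquad w(\tau\mid h):=\frac{\rho_\tau\pi_\tau(h)}{P(h)}.
\]
\end{assumption}

A context with $P(h)=0$ is treated as empty; our algorithms never use one. We write $\pi_0:=\sum_\tau\rho_\tau\pi_\tau$ for the law under the empty context, $M_0:=M^\epsilon(\pi_0)$, and $M_\tau:=M^\epsilon(\pi_\tau)$. For $\Delta>0$, define
\[
F_\tau(\Delta):=\{a:\pi_\tau(a)\ge e^{\Delta}\pi_{\tau'}(a)\text{ for all }\tau'\ne\tau\},
\qquad
w_L(\tau,\Delta):=\frac{\rho_\tau}{\rho_\tau+(1-\rho_\tau)e^{-L\Delta}}.
\]
The set $F_\tau(\Delta)$ consists of the answers that favor $\tau$ by the margin $\Delta$, and $w_L(\tau,\Delta)$ is the posterior weight that $L$ of them guarantee. The next assumption is used only in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\begin{assumption}[Margin, \citealt{yu2025}]\label{ass:margin}
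There are $\gamma^\star$, $\Delta>0$ and $\tau^\star$ such that the set $G:=\{a:r(a)\ge\gamma^\star\}$ satisfies $G\subseteq F_{\tau^\star}(\Delta)$ and $p:=\pi_0(G)>0$.
\end{assumption}

Under this assumption we abbreviate $\rho:=\rho_{\tau^\star}$, $M_\star:=M_{\tau^\star}$ and $w_L:=w_L(\tau^\star,\Delta)$. The minimum in \eqref{eq:rate} is then
\[
D_L:=\min\Big\{M_0,\ \frac1p+\frac{M_\star}{w_L}\Big\}.
\]

\section{Fundamental limits of sequential test-time compute}\label{sec:lower}

We begin by recalling the known upper bound. RF-SeqBoN with burn-in $m$ stores every generated answer whose reward is at least $\gamma^\star$. It uses the empty context until $m$ answers are stored, and afterwards uses the list of all stored answers. It returns the best answer seen.

\begin{proposition}[Main theorem of \citealt{yu2025}, with $m$ rounded up]\label{prop:old}
Let Assumption~\ref{ass:margin} hold, and let $r$ have a unique maximizer, of reward $1$. Suppose that $\epsilon<1-\gamma^\star$ and that $\pi^\star$ is supported on $G$. Put $m=\lceil\log(1/(\epsilon\rho))/\Delta\rceil$ and $\bar n=m/p$. Then RF-SeqBoN with burn-in $m$ has regret at most $4\epsilon$ with
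\[
n=\mathrm{polylog}(1/\epsilon)\cdot
\begin{cases}
M_0,& M_0\le\bar n,\\
M_\star+\sqrt{\bar n(M_0-M_\star)},& M_0>\bar n.
\end{cases}
\]
\end{proposition}

To see what can be improved, we fix all the parameters at once. Consider an instance that satisfies Assumption~\ref{ass:margin} and has a unique maximizer $a^\star$. Its \emph{profile} is $(\rho,\Delta,p,q,q_0)$, where $q:=\pi_{\tau^\star}(a^\star)$ and $q_0:=\pi_0(a^\star)$. A tuple is \emph{feasible} if it is the profile of some instance. For the comparator $a^\star$,
\begin{equation}\label{eq:Mq}
M_\star=\max\{1,(1-\epsilon)/q\}\le1/q,\qquad M_0=\max\{1,(1-\epsilon)/q_0\}\le1/q_0,
\end{equation}
so the profile, $\epsilon$ and $L$ determine $D_L$.

\begin{theorem}[Lower bound for every profile]\label{thm:lower}
Fix a feasible profile with $\rho<1$, $p\le1/2$ and $0<q\le1/2$. Let $0<\epsilon<1/8$, $L\ge1$ and
\[
n\le\frac15\,D_L\log\frac1{8\epsilon}.
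\]
There is a finite family of instances, each with this profile and two reference policies, such that every unrestricted $n$-query algorithm with window $L$ has regret greater than $4\epsilon$ on one of them.
\end{theorem}

\begin{proof}[Proof Sketch]
Every feasible profile is realized by an instance in which $G=\{a^\star,b\}$, the answer $b$ has likelihood ratio exactly $e^\Delta$, and no answer outside $G$ favors $\tau^\star$. Until an element of $G$ appears, no context raises the posterior of $\tau^\star$ above $\rho$, so each query hits $G$ with probability at most $p$. Until $a^\star$ appears, no context raises it above $w_L$, so each query hits $a^\star$ with probability at most $w_Lq+q_0$. Hiding $a^\star$ and $b$ in a large answer set makes guessing useless. See Appendix~\ref{app:lower}.
\end{proof}

In particular, the lower bound $M_\star$ of \citet{yu2025} is not attainable in general. Finding the first useful answer costs $1/p$ queries, however large the margin and the window are.

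\section{Optimal Test-Time Compute with Anchored Sequences}\label{sec:upper}

In the hard instance, the best context is a single answer from $G$ repeated $L$ times. We call the repeated answer an \emph{anchor}. Two observations turn this into an algorithm. First, the LLM treats copies of an answer as independent evidence, so one generation can replace the whole burn-in. Second, $G$ is a superlevel set of the reward. If a batch contains any element of $G$, then its best answer is in $G$, so $\gamma^\star$ need not be known.

\begin{algorithm}[t]
\caption{Anchored BoN}\label{alg:anchor}
\begin{algorithmic}[1]
\REQUIRE $\pi_\llm$, reward $r$, window $L$, budget $n=2k$
\STATE Draw $a_1,\dots,a_k$ independently using the empty context.
\STATE Sort them as $a_{(1)},\dots,a_{(k)}$ by decreasing reward, breaking ties arbitrarily.
\FOR{$i=k+1,\dots,2k$, independently}
\STATE Draw a rank $j\in[k]$ with probability $\lambda_j=\frac12\ind\{j=1\}+\frac1{2jH_k}$.
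\STATE Draw $a_i\sim\pi_\llm(\cdot\mid a_{(j)}^L)$.
\ENDFOR
\ENSURE An answer of largest reward among $a_1,\dots,a_{2k}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:anchor} anchors on the best answer with probability at least $1/2$. It spreads the remaining probability over the lower ranks, which matters only in Section~\ref{sec:nomargin}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:margin} hold. For every comparator $\pi^\star$, every $L\ge1$ and every $\epsilon\in(0,1)$, Algorithm~\ref{alg:anchor} has regret at most $4\epsilon$ whenever
\[
n=2k\ \ge\ 8\min\Big\{M_0,\ \frac1p+\frac{M_\star}{w_L}\Big\}\log\frac1\epsilon .
\]
If $L\ge\log(1/\rho)/\Delta$, then $w_L\ge1/2$, so $n\ge8(1/p+2M_\star)\log(1/\epsilon)$ suffices.
\end{theorem}

Since $\log(1/(8\epsilon))\ge\frac12\log(1/\epsilon)$ for $\epsilon\le1/64$, Theorems~\ref{thm:lower} and~\ref{thm:main} determine the minimax rate.

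\begin{corollary}\label{cor:minimax}
Fix a profile as in Theorem~\ref{thm:lower}, a window $L\ge1$ and $0<\epsilon\le1/64$. The number of queries needed to guarantee regret $4\epsilon$ against $a^\star$ on all instances with this profile is $\Theta(D_L\log(1/\epsilon))$, with absolute constants.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} with $L=m$ is never worse than Proposition~\ref{prop:old}, up to a constant. For $M_0\le\bar n$ this follows from $D_L\le M_0$. For $M_0>\bar n$, the number $\bar n-M_\star$ is at most both $\bar n$ and $M_0-M_\star$, so
\[
1/p\le\bar n\le M_\star+\sqrt{\bar n(M_0-M_\star)}.
\]
The new bound removes the polynomial dependence on $M_0$ and $1/\Delta$, and also the conditions on $\epsilon$ and $\pi^\star$.
\end{remark}

\begin{remark}
The results also cover short windows, such as the window of three answers in the experiments of \citet{yu2025}. Since $1/w_L-1=e^{-L\Delta}(1-\rho)/\rho$, each additional slot divides the excess cost $M_\star/w_L-M_\star$ by $e^\Delta$. Theorem~\ref{thm:lower} shows that no algorithm makes better use of its window in the worst case.
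\end{remark}

Part of the gain comes from a sharper analysis, and part requires a new algorithm. The next proposition separates the two.

\begin{proposition}\label{prop:rf}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under Assumption~\ref{ass:margin}, for every $\pi^\star$ and $0<\epsilon\le1/2$, RF-SeqBoN with the burn-in $m$ of Proposition~\ref{prop:old} has regret at most $4\epsilon$ with
$n\lesssim(m+\log(1/\epsilon))/p+M_\star\log(1/\epsilon)$.
\item Let $\epsilon=1/16$. For each $\rho\in(0,1/2]$ there is an instance on which Algorithm~\ref{alg:anchor} with $L\ge\log_2(1/\rho)$ reaches regret $4\epsilon$ with $256$ queries. On this instance, any algorithm that uses each generation at most once per context needs at least $\log_2(1/\rho)$ queries, and the bound of Proposition~\ref{prop:old} is $\Theta(\sqrt{\rho^{-1}\log(1/\rho)})$ as $\rho\to0$.
\end{enumerate}
\end{proposition}

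\section{Test-Time Compute without the Margin Assumption}\label{sec:nomargin}

From here on, the reward and the reference policies are arbitrary.

\subsection{Algorithms that observe only rewards}

Assumption~\ref{ass:margin} asks that all high-reward answers favor one policy. For Algorithm~\ref{alg:anchor}, a fraction of them is enough.

\begin{theorem}\label{thm:fraction}
Take any $\tau\in[K]$, $\Delta>0$ and $\gamma$ for which $E:=F_\tau(\Delta)\cap\{r\ge\gamma\}$ has $\pi_0(E)>0$. Let $0<\nu\le\pi_0(E)/\pi_0(r\ge\gamma)$. For every $\pi^\star$ and $\epsilon\in(0,1)$, Algorithm~\ref{alg:anchor} has regret at most $4\epsilon$ whenever
\[
k\ \ge\ \max\Big\{\frac{8\log(2/\epsilon)}{\pi_0(E)},\ \frac{16H_k\,M_\tau\log(1/\epsilon)}{\nu\,w_L(\tau,\Delta)}\Big\}.
\]
\end{theorem}

The algorithm does not use $(\tau,\Delta,\gamma)$, so it enjoys the bound for the best choice of them. Part (a) of the next theorem shows that neither the factor $1/\nu$ nor the logarithm $H_k$ can be removed. Part (b) shows that an algorithm which sees only rewards cannot be near-optimal on every instance.

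\begin{theorem}\label{thm:rewardonly}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $M\ge6$ and $0<\nu\le1/4$. There is a finite family of instances with $K=2$, each admitting $(\tau,\Delta,\gamma)$ with $M_\tau\le M$, $\pi_0(E)\ge\nu/M$ and $\pi_0(E)/\pi_0(r\ge\gamma)\ge\nu$, with the following property. For any window, every algorithm with $n\le M\log M/(12\nu)$ queries has regret at least $1/2$ on one of them.
\item Let $J\ge4$ be an integer and $L\ge2J\log J$. There are $J$ instances with $K=2$, each of which admits an algorithm with $15J$ queries and regret at most $1/4$. Yet every algorithm with $n\le J^2/4$ queries has regret at least $1/2$ on one of them.
\end{enumerate}
\end{theorem}

For constant $\epsilon$ and a long enough window, Theorem~\ref{thm:fraction} gives $O((M/\nu)\log(M/\nu))$ on the family in (a). The two bounds match when $1/\nu$ is at most polynomial in $M$.

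\subsection{Algorithms that also evaluate likelihoods}

In Theorem~\ref{thm:rewardonly}(b), the rewards do not reveal which answer is a good anchor. The LLM itself holds this information. A \emph{likelihood call} takes a list $h=(b_1,\dots,b_t)$ of previously generated answers and returns
\[
P(h)=\prod_{i\le t}\pi_\llm(b_i\mid b_1,\dots,b_{i-1}).
\]
For an autoregressive model this is one forward pass, with no generation and no reward evaluation. Such calls are an addition to the framework of \citet{yu2025}, and we count them separately.

Let $S$ be the set of answers generated so far. Put $\tau$ and $\tau'$ in the same \emph{$S$-class} if $\pi_\tau(a)=\pi_{\tau'}(a)$ for all $a\in S$, and let $w(C\mid h):=\sum_{\tau\in C}w(\tau\mid h)$ for a class $C$. Lemma~\ref{lem:prony} shows that a few likelihood calls determine the number of classes and the value of $w(C\mid h)$ for every list $h$ from $S$. Algorithm~\ref{alg:env} picks a class at random and uses the context that favors it most. It consults the rewards only to choose its output.

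\begin{algorithm}[t]
\caption{Envelope BoN}\label{alg:env}
\begin{algorithmic}[1]
\REQUIRE $\pi_\llm$ with likelihood calls, reward $r$, window $L$, budget $N$
\STATE $S\gets\emptyset$
\FOR{$i=1,\dots,N$}
\STATE Choose an $S$-class $C$ uniformly at random.
\STATE Let $h_C$ maximize $w(C\mid h)$ over lists $h$ of at most $L$ answers from $S$ with $P(h)>0$.
\STATE Draw $a_i\sim\pi_\llm(\cdot\mid h_C)$, add it to $S$, and update the classes by Lemma~\ref{lem:prony}.
\ENDFOR
\ENSURE An answer of largest reward in $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Instance-wise guarantee]\label{thm:env}
Consider any instance with $K$ reference policies and any comparator. Let $\Alg$ be any $n$-query algorithm with window $L$ as in Definition~\ref{def:alg} (not unrestricted), possibly designed for this instance. For $N\ge Kn$, Algorithm~\ref{alg:env} satisfies
\[
\Reg(\textup{Envelope BoN})\ \le\ \Reg(\Alg)+2\exp\Big(-\frac{(N-Kn)^2}{2KN}\Big).
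\]
For $\epsilon\in(0,1)$, the last term is at most $2\epsilon$ once $N\ge K\big(n+\sqrt{2n\log(1/\epsilon)}+2\log(1/\epsilon)\big)$. The algorithm does not need to know $K$. It makes at most $2K(N+K)$ likelihood calls, each on at most $2K$ answers.
\end{theorem}

\begin{proof}[Proof Sketch]
The law of the next answer of Envelope BoN is at least $\frac1K\pi_\llm(\cdot\mid h)$ for every context $h$ that can be built from $S$. This holds on all of $\cA$, including answers never seen. With probability $1/K$, each generation can therefore serve as the reply to the next query of a simulated copy of $\Alg$. The copy only ever holds answers from $S$, so the argument can be repeated. See Appendix~\ref{app:env}.
\end{proof}

Any strategy thus yields a guarantee for Envelope BoN. Anchoring on an arbitrary answer that favors $\tau$, whatever its reward, gives the following.

\begin{corollary}\label{cor:env}
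For every reward, comparator, $\tau\in[K]$, $\Delta>0$ and $0<\epsilon\le1/2$, Algorithm~\ref{alg:env} has regret at most $6\epsilon$ with
\[
N\lesssim K\Big(\frac1{\pi_0(F_\tau(\Delta))}+\frac{M_\tau}{w_L(\tau,\Delta)}\Big)\log\frac1\epsilon .
\]
\end{corollary}

With $N=cKn$ and a fixed $c>1$, the excess regret in Theorem~\ref{thm:env} tends to zero as $n\to\infty$. No algorithm achieves this with $c<1$.

\begin{theorem}[The factor $K$ is exact]\label{thm:K}
Fix $K\ge2$, $L\ge1$ and $c\in(0,1)$. For all large $n$ there are $K$ instances, each with $K$ reference policies, with the following property. For every algorithm with at most $cKn$ queries and any number of likelihood calls, there is one of them on which its regret exceeds that of some $n$-query algorithm by at least $(1-c)^2/4$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Under the margin assumption of \citet{yu2025}, the minimax cost of sequential TTC is $\Theta(D_L\log(1/\epsilon))$, and two batches attain it. Without the assumption, likelihood access lets one algorithm compete with every strategy on every instance, at an optimal factor of $K$ in generations. Rewards alone do not allow any factor that depends only on $K$.

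\appendix

\section{Proof in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Put
\[
\kappa:=\rho+(1-\rho)e^{-\Delta},\qquad q':=\frac{q_0-\rho q}{1-\rho},\qquad g:=\frac{p-q_0}{\kappa}.
\]
Consider any instance with the given profile. In it, $a^\star\in G$, and $q'$ is a weighted average of $\pi_\tau(a^\star)$ over $\tau\ne\tau^\star$. Hence $0\le q'\le e^{-\Delta}q$. Also $\pi_0\le\kappa\pi_{\tau^\star}$ on $G$, so $0\le p-q_0=\pi_0(G\setminus\{a^\star\})\le\kappa(1-q)$. Hence $0\le g\le1-q$.

Now let $\cA$ be a large finite set. For each ordered pair $(a^\star,b)$ of distinct elements, let $Z:=\cA\setminus\{a^\star,b\}$ and define an instance by the following table, with the mass on $Z$ spread uniformly.
\[
\begin{array}{l|ccc}
 & a^\star & b & Z\\\hline
\pi_1\ (\text{prior }\rho) & q & g & 1-q-g\\
\pi_2\ (\text{prior }1-\rho) & q' & e^{-\Delta}g & 1-q'-e^{-\Delta}g\\
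\text{reward} & 1 & 0 & -1
\end{array}
\]
Assumption~\ref{ass:margin} holds with $\tau^\star=1$, $\gamma^\star=0$ and $G=\{a^\star,b\}$. Since $\pi_0(a^\star)=q_0$ and $\pi_0(b)=\kappa g=p-q_0$, the instance has the given profile.

\emph{One query.} We have $\pi_1\le\pi_2$ on $Z$. A context with no element of $G$ therefore has $w(1\mid h)\le\rho$. As $\pi_1(G)\ge\pi_2(G)$, it generates an element of $G$ with probability at most $p$. A context without $a^\star$ has $w(1\mid h)\le w_L$, because each of its at most $L$ entries has likelihood ratio at most $e^\Delta$. It generates $a^\star$ with probability at most
\[
s:=w_Lq+(1-w_L)q'.
\]
Here $s\le q\le1/2$. Also $s\le w_Lq+q_0$, since $(1-w_L)q'\le(1-\rho)q'\le q_0$.

\emph{Guessing.} Draw $(a^\star,b)$ uniformly, and regard the output as an $(n+1)$-st context. Call a context \emph{lucky} if it contains an element of $G$ that has not yet been generated. Let $U_i$ be the event that context $i$ is the first lucky one. Condition on the algorithm's random seed, on the first $i-1$ contexts, answers and rewards, and on none of those contexts being lucky. Call an answer \emph{fresh} if it does not occur in this transcript. There are at least $|\cA|-n(L+1)$ fresh answers, and they include every element of $G$ not yet generated. Permuting the fresh answers preserves the law of $(a^\star,b)$ and the likelihood of the transcript. So each element of $G$ not yet generated is uniform among the fresh answers, and
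\[
\eta:=\sum_{i=1}^{n+1}\PP(U_i)\le\frac{2L(n+1)}{|\cA|-n(L+1)}.
\]

\emph{All queries.} Let $(T,u_T)$ be either $(G,p)$ or $(\{a^\star\},s)$. Let $A_i$ be the event that none of the first $i$ contexts is lucky and none of the first $i$ answers is in $T$. On $A_{i-1}\setminus U_i$, context $i$ has no element of $T$. Hence
\[
\PP(A_i)\ge(1-u_T)\,\PP(A_{i-1}\setminus U_i)\ge(1-u_T)\,\PP(A_{i-1})-\PP(U_i).
\]
On $A_n\setminus U_{n+1}$ the output is not $a^\star$, so $\PP(\hat a\ne a^\star)\ge(1-u_T)^n-\eta$. Put $u:=\min\{p,s\}\le1/2$, so that $1-u\ge4^{-u}$. Choose $|\cA|$ so large that $\eta\le\frac124^{-nu}$. Every answer other than $a^\star$ has reward at most $0$. Therefore some instance in the family has regret at least $\frac124^{-nu}$.

Finally, by \eqref{eq:Mq} and $s\le w_Lq+q_0$,
\[
D_L\le\frac1p+\min\Big\{\frac1{q_0},\frac1{w_Lq}\Big\}\le\frac1p+\frac2s\le\frac3u .
\]
As $3\log4<5$, the hypothesis on $n$ gives $nu\log4<\log(1/(8\epsilon))$. Thus $\frac124^{-nu}>4\epsilon$.
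\end{proof}

\section{Proof in Section~\ref{sec:upper}}

We use the Chernoff bounds for a binomial variable $X$ with mean $\theta>0$: $\PP(X\le\theta-t)\le e^{-t^2/(2\theta)}$ for $t\ge0$, and $\PP(X\ge2\theta)\le e^{-\theta/3}$. Regret never exceeds $2$, so when proving a bound of $4\epsilon$ we may assume $\epsilon\le1/2$.

\begin{lemma}\label{lem:bon}
Let $0<\epsilon\le1/2$, $c>0$, and let $\pi$ be a policy. Suppose that $k$ answers are drawn in sequence, each with conditional law at least $c\pi$ given the past. If $ck\ge2M^\epsilon(\pi)\log(1/\epsilon)$, then their largest reward $R$ satisfies $\EE_{\pi^\star}[r]-\EE[R]\le2\epsilon$.
\end{lemma}

\begin{proof}
Let $M=M^\epsilon(\pi)$. Fix $t\in[-1,1]$ and put $v=\pi^\star(r>t)$. By Definition~\ref{def:M}, $v-M\pi(r>t)\le\epsilon$. Each answer therefore has reward above $t$ with conditional probability at least $c(v-\epsilon)_+/M$, and
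\[
\pi^\star(r>t)-\PP(R>t)\le f(v):=v-1+\exp\big(-ck(v-\epsilon)_+/M\big).
\]
On $[0,\epsilon]$ we have $f(v)=v\le\epsilon$. On $[\epsilon,1]$ the function $f$ is convex, with $f(\epsilon)=\epsilon$ and $f(1)=e^{-ck(1-\epsilon)/M}\le\epsilon$. So $f\le\epsilon$ on $[0,1]$. Integrating over $t\in[-1,1]$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:post}
If $h$ is a list of $\ell$ generated answers from $F_\tau(\Delta)$, then $P(h)>0$ and $\pi_\llm(\cdot\mid h)\ge w_\ell(\tau,\Delta)\,\pi_\tau$.
\end{lemma}

\begin{proof}
A generated answer has positive probability under some reference policy. If it lies in $F_\tau(\Delta)$, it has positive probability under $\pi_\tau$. So $\pi_\tau(h)>0$. For $\tau'\ne\tau$ we have $\pi_{\tau'}(h)\le e^{-\ell\Delta}\pi_\tau(h)$. Hence $w(\tau\mid h)\ge w_\ell(\tau,\Delta)$, and the claim follows from Assumption~\ref{ass:real}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

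\begin{proof}
We have $k\ge4D_L\log(1/\epsilon)$. If $D_L=M_0$, apply Lemma~\ref{lem:bon} to the first batch with $c=1$ and $\pi=\pi_0$.

Otherwise $D_L=1/p+M_\star/w_L$. The first batch misses $G$ with probability $(1-p)^k\le\epsilon$, and this event contributes at most $2\epsilon$ to the regret. Condition on a first batch that meets $G$. Then $a_{(1)}\in G\subseteq F_{\tau^\star}(\Delta)$. By Lemma~\ref{lem:post} and $\lambda_1\ge1/2$, each answer of the second batch has law at least $(w_L/2)\pi_{\tau^\star}$. Since $kw_L/2\ge2M_\star\log(1/\epsilon)$, Lemma~\ref{lem:bon} bounds the conditional regret by $2\epsilon$. The total is at most $4\epsilon$.

If $L\ge\log(1/\rho)/\Delta$, then $e^{-L\Delta}\le\rho$, and so $w_L\ge1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rf}}

\begin{proof}
(a) Let $n_1=\lceil(2m+8\log(1/\epsilon))/p\rceil$. During burn-in the answers are independent draws from $\pi_0$. So burn-in lasts beyond step $n_1$ with probability $\PP(\Bin(n_1,p)<m)\le e^{-n_1p/8}\le\epsilon$. If it has ended by then, every later context consists of at least $m$ answers from $G$. By Lemma~\ref{lem:post} and $w_m\ge1/2$, every later answer has conditional law at least $\pi_{\tau^\star}/2$. Apply Lemma~\ref{lem:bon} to the next $\lceil4M_\star\log(1/\epsilon)\rceil$ answers. The regret is at most $2\epsilon+2\epsilon$.

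(b) Take three answers $(a^\star,b,z)$ with rewards $(1,0,-1)$, and the comparator $a^\star$. Let $\pi_1=(\frac14,\frac12,\frac14)$ have prior $\rho$, and let $\pi_2=(0,\frac14,\frac34)$. Assumption~\ref{ass:margin} holds with $\gamma^\star=0$ and $\Delta=\log2$, and
\[
p=\tfrac14+\tfrac\rho2,\qquad M_\star=\tfrac{15}4,\qquad M_0=\tfrac{15}{4\rho}.
\]
For $L\ge\log_2(1/\rho)$ we get $D_L\le11.5$ and $8D_L\log16<256$, so Theorem~\ref{thm:main} gives the first claim. Since $\bar n=\Theta(\log(1/\rho))$, the bound of Proposition~\ref{prop:old} has the stated order.

Suppose that each generation is used at most once per context. Then context $i$ has at most $i-1$ entries. Before $a^\star$ appears, each entry has likelihood ratio at most $2$, so $w(1\mid h_i)\le\rho2^{i-1}$. Hence $a^\star$ is generated within $n$ queries with probability at most $\rho2^n/4$. Regret at most $1/4$ requires this probability to be at least $3/4$, which forces $n\ge\log_2(1/\rho)$.
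\end{proof}

\section{Proof in Section~\ref{sec:nomargin}}

\subsection{Proof of Theorem~\ref{thm:fraction}}

\begin{proof}
Let $X$ and $Y$ count the answers of the first batch in $\{r\ge\gamma\}$ and in $E$, respectively. Both means are at least $8\log(2/\epsilon)$. By the Chernoff bounds, with probability at least $1-\epsilon$,
\[
Y\ge k\pi_0(E)/2\qquad\text{and}\qquad X\le2k\pi_0(r\ge\gamma).
\]
Condition on such a batch, so that $Y/X\ge\nu/4$. The $X$ answers with reward at least $\gamma$ occupy ranks $1,\dots,X$, and $\lambda_j\ge1/(2XH_k)$ for each of these ranks. So an anchor lies in $E$ with probability at least $Y/(2XH_k)\ge\nu/(8H_k)$. By Lemma~\ref{lem:post}, each answer of the second batch has law at least $c\pi_\tau$, where $c=\nu w_L(\tau,\Delta)/(8H_k)$. The hypothesis gives $ck\ge2M_\tau\log(1/\epsilon)$, so Lemma~\ref{lem:bon} bounds the conditional regret by $2\epsilon$. The excluded batches contribute at most $2\epsilon$.
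\end{proof}

\subsection{Proof of Theorem~\ref{thm:rewardonly}}

Both parts use one construction. Let $\mu$ be a distribution on $[J]$ with $0<\mu(i)\le1/4$ for all $i$, and let $0<\delta\le1/2$. Put $\cA=[J]\cup\{a^\star\}$, with $r(a^\star)=1$ and $r(i)=-i/J$. For $j\in[J]$, the instance $I_j$ has the policy $\pi_2=\mu$ with prior $1-1/J$, and the following policy $\pi_1$ with prior $1/J$:
\[
\pi_1(j)=(1+\delta)\mu(j),\qquad \pi_1(i)=(1-\delta)\mu(i)\ \ (i\ne j),\qquad \pi_1(a^\star)=\delta(1-2\mu(j))\ge\delta/2 .
\]
With $\Delta=\log(1+\delta)$, we have $F_1(\Delta)=\{a^\star,j\}$. Moreover $\pi_0(j)\ge\mu(j)$, and $\pi_0(i)\le\mu(i)$ for the other $i\in[J]$.

\begin{lemma}\label{lem:hidden}
For any window, every algorithm with $n\le J/(4\delta)$ queries and no likelihood calls has regret at least $1/2$ on some $I_j$.
\end{lemma}

\begin{proof}
Let $h$ be a context without $a^\star$, in which $j$ occurs $t$ times. Let $\chi_j(h)$ be the indicator that $t>|h|/2$. In $I_j$ we have $\pi_1(h)/\pi_2(h)=(1+\delta)^t(1-\delta)^{|h|-t}$, which is at most $1$ when $\chi_j(h)=0$. Hence $w(1\mid h)\le1/J+\chi_j(h)$. Since $\pi_1\ge(1-\delta)\mu$, the total variation distance between $\pi_\llm(\cdot\mid h)$ and $\mu$ is at most $\delta(1/J+\chi_j(h))$.

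Consider a reference run, in which each query is answered by an independent draw from $\mu$ together with its reward. Its contexts $h_1,\dots,h_n$ never contain $a^\star$, and their law does not depend on $j$. Couple it with the run on $I_j$, using the same random seed and a maximal coupling at each step for as long as the runs agree. The run on $I_j$ generates $a^\star$ only if the runs separate. This has probability at most
\[
\delta\sum_{i=1}^n\big(1/J+\EE[\chi_j(h_i)]\big).
\]
For every $h$ we have $\sum_j\chi_j(h)\le1$. So the average of this bound over $j$ is at most $2n\delta/J\le1/2$. On some $I_j$, the output therefore has negative reward with probability at least $1/2$, and the regret is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rewardonly}]
(a) Take $\delta=2/M$ and $J=1+\lfloor\log M/\log\frac1{1-\nu}\rfloor$. Define $\mu$ by $\mu([j])=(1-\nu)^{J-j}$. Then $1/M\le\mu(1)<1/(M(1-\nu))\le1/4$. For $j\ge2$ we have $\mu(j)=\nu\mu([j])\in[\nu/M,1/4]$. In $I_j$ choose $\tau=1$, $\Delta=\log(1+\delta)$ and $\gamma=-j/J$. Then $E=\{a^\star,j\}$ and
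\[
M_\tau\le\frac2\delta=M,\qquad \pi_0(E)\ge\mu(j)\ge\frac\nu M,\qquad \frac{\pi_0(E)}{\pi_0(r\ge\gamma)}\ge\frac{\mu(j)}{\mu([j])}\ge\nu .
\]
Since $\log\frac1{1-\nu}\le\frac{\nu}{1-\nu}\le\frac{4\nu}3$, we have $J/(4\delta)=JM/8\ge3M\log M/(32\nu)\ge M\log M/(12\nu)$. Apply Lemma~\ref{lem:hidden}.

(b) Take $\mu$ uniform and $\delta=1/J$. Lemma~\ref{lem:hidden} gives the lower bound. An algorithm designed for $I_j$ first makes $3J$ queries with the empty context. It misses $j$ with probability at most $e^{-3}$. If it has seen $j$, it makes $12J$ queries with the context $j^L$. Since $\Delta\ge1/(2J)$, we have $L\Delta\ge\log J$ and $w_L(1,\Delta)\ge1/2$. Each of these queries gives $a^\star$ with probability at least $1/(4J)$, so all of them miss it with probability at most $e^{-3}$. Returning the best answer seen gives regret at most $4e^{-3}<1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:env}}\label{app:env}

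For an $S$-class $C$, let $\rho_C:=\sum_{\tau\in C}\rho_\tau$. For $a\in S$, let $v_C(a)$ be the common value of $\pi_\tau(a)$ over $\tau\in C$. For a list $h$ from $S$, let $v_C(h)$ be the product of these values over its entries. Then, whenever $P(h)>0$,
\[
w(C\mid h)=\frac{\rho_Cv_C(h)}{\sum_{C'}\rho_{C'}v_{C'}(h)}.
\]
So Algorithm~\ref{alg:env} needs only the pairs $(\rho_C,v_C)$.

\begin{lemma}\label{lem:prony}
As up to $N$ answers are added to $S$, the pairs $(\rho_C,v_C)$ can be maintained without knowing $K$, using at most $2K(N+K)$ likelihood calls, each on at most $2K$ answers.
\end{lemma}

\begin{proof}
For $S=\emptyset$ there is one class, of mass $1$. Suppose that the pairs are known for the current $K'$ classes, and that a new answer $a$ arrives. For each class let
\[
\sigma_C:=\sum_{\tau\in C}\rho_\tau\,\delta_{\pi_\tau(a)},\qquad s_{C,t}:=\int z^t\,d\sigma_C(z),
\]
where $\delta_z$ is the point mass at $z$. The new classes inside $C$ correspond to the atoms of $\sigma_C$. The location of an atom is the new coordinate of $v$, and its weight is the mass of the new class. So it suffices to recover each $\sigma_C$.

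\emph{Obtaining the moments.} The vectors $v_C\in\mathbb R^S$ are distinct. Fix $C$. For each $C'\ne C$, choose a coordinate on which $v_C$ and $v_{C'}$ differ, and an affine function of that coordinate which equals $1$ at $v_C$ and $0$ at $v_{C'}$. The product of these functions has degree $K'-1$, equals $1$ at $v_C$, and vanishes at the other vectors. Monomials correspond to lists, so the vectors $(v_C(h))_C$ with $|h|\le K'-1$ span $\mathbb R^{K'}$. Choose $K'$ such lists $h$ that give a basis. This requires no calls. For each of them, appending $t$ copies of $a$ gives
\[
P(h,a^t)=\sum_Cv_C(h)\,s_{C,t}.
\]
Hence $K'$ calls determine $s_{C,t}$ for all $C$. The moment $s_{C,0}=\rho_C$ is already known.

\emph{Recovering the atoms.} The matrix $(s_{C,i+j})_{0\le i,j\le d}$ is the Gram matrix of $1,z,\dots,z^d$ in $L^2(\sigma_C)$. Its kernel consists of the polynomials of degree at most $d$ that vanish at all atoms. It is therefore first singular when $d$ equals the number of atoms. At that point its kernel is spanned by the polynomial whose roots are the atoms, and the weights follow from a Vandermonde system. We try $d=1,2,\dots$, obtaining two more moments each time, until every class is resolved.

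\emph{Counting.} Let $d$ be the largest number of atoms of any $\sigma_C$. The update uses $2dK'\le2dK$ calls, and it increases the number of classes by at least $d-1$. There are never more than $K$ classes, so the values of $d$ sum to at most $N+K-1$ over all updates. Also $d\le K-K'+1$, so each call involves at most $K'-1+2d\le2K$ answers.
\end{proof}

\begin{lemma}[Domination]\label{lem:dom}
At any step of Algorithm~\ref{alg:env}, let $S$ be the current set and $\bar\pi$ the conditional law of the next answer. Then $\bar\pi\ge\frac1K\pi_\llm(\cdot\mid h)$ for every list $h$ of at most $L$ answers from $S$.
\end{lemma}

\begin{proof}
We may assume $P(h)>0$, since otherwise $h$ acts as the empty list. Define the distribution $\pi_C:=\rho_C^{-1}\sum_{\tau\in C}\rho_\tau\pi_\tau$ on $\cA$. All policies in $C$ give $h$ the same likelihood, so $w(\tau\mid h)=w(C\mid h)\rho_\tau/\rho_C$ for $\tau\in C$. The same holds for each $h_C$. By the choice of $h_C$,
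\[
\pi_\llm(\cdot\mid h)=\sum_Cw(C\mid h)\,\pi_C\le\sum_Cw(C\mid h_C)\,\pi_C\le\sum_C\pi_\llm(\cdot\mid h_C)\le K\bar\pi .
\]
The last step holds because $\bar\pi$ is the average of the at most $K$ laws $\pi_\llm(\cdot\mid h_C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
The claims about likelihood calls are Lemma~\ref{lem:prony}. For the regret, we construct the two runs on one probability space. Break ties in the choice of $h_C$ by a fixed rule, so that the law $\bar\pi_i$ of the $i$-th answer of Envelope BoN is a function of $a_1,\dots,a_{i-1}$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(1/K)$ variables, independent of the random seed of $\Alg$. We maintain the invariant that every answer given to $\Alg$ lies in $S$.

At step $i$, if $\Alg$ has already made its $n$ queries, draw $a_i\sim\bar\pi_i$. Otherwise let $h$ be its pending context. By the invariant, $h$ is a list from $S$.
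\begin{itemize}[leftmargin=*]
\item If $\xi_i=1$, draw $a_i\sim\pi_\llm(\cdot\mid h)$ and give it, with its reward, to $\Alg$.
\item If $\xi_i=0$, draw $a_i$ from $\big(\bar\pi_i-\frac1K\pi_\llm(\cdot\mid h)\big)/(1-\frac1K)$ and leave the query pending. This is a probability distribution by Lemma~\ref{lem:dom}. The case does not occur when $K=1$.
\end{itemize}
In every case add $a_i$ to $S$, which preserves the invariant. After step $N$, answer any remaining queries of $\Alg$ with fresh draws from the LLM.

Given everything before step $i$, the answer $a_i$ has law $\bar\pi_i$. So $a_1,\dots,a_N$ has the law of a run of Envelope BoN. Each reply to $\Alg$ has conditional law $\pi_\llm(\cdot\mid h)$ for its context $h$, so the run of $\Alg$ also has the correct law. If $\sum_i\xi_i\ge n$, the output of $\Alg$ lies in the final set $S$, and Envelope BoN earns at least as much. Otherwise it earns at most $2$ less. By the Chernoff bound,
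\[
\Reg(\text{Envelope BoN})-\Reg(\Alg)\le2\,\PP(\Bin(N,1/K)<n)\le2\exp\Big(-\frac{(\theta-n)^2}{2\theta}\Big),\qquad\theta:=\frac NK .
\]
This is the stated inequality. Let $\ell=\log(1/\epsilon)$. At $\theta=n+\sqrt{2n\ell}+2\ell$ we have $(\theta-n)^2=2n\ell+4\ell\sqrt{2n\ell}+4\ell^2\ge2\theta\ell$. Since $(\theta-n)^2/\theta$ is increasing for $\theta\ge n$, the second claim follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:env}}

\begin{proof}
We may assume that the stated bound is finite. Let $\Alg$ know the set $F=F_\tau(\Delta)$. It makes $\lceil\log(1/\epsilon)/\pi_0(F)\rceil$ queries with the empty context, and obtains some $a\in F$ with probability at least $1-\epsilon$. In that case it makes $\lceil2M_\tau\log(1/\epsilon)/w_L(\tau,\Delta)\rceil$ further queries with the context $a^L$. It returns the best answer seen. By Lemmas~\ref{lem:bon} and~\ref{lem:post}, its regret is at most $4\epsilon$. Its budget $n$ is at least $\log(1/\epsilon)$, so Theorem~\ref{thm:env} with $N=5Kn$ gives regret at most $6\epsilon$.
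\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}

\begin{proof}
Put $\theta=1-c$ and $q=\theta/n$. There are $2K$ answers $z_1,b_1,\dots,z_K,b_K$, and the prior is uniform. Policy $\tau$ gives $b_\tau$ with probability $q$ and $z_\tau$ otherwise. In instance $j\in[K]$, the answer $b_j$ has reward $1$ and all others have reward $0$. The regret is one minus the probability of returning $b_j$.

The LLM is the same in all $K$ instances, and so are the replies to likelihood calls. Consider a reference run of the given algorithm in which all rewards are $0$. The run on instance $j$ agrees with it until $b_j$ is first generated. So the success probability on instance $j$ is at most the probability that the reference run generates $b_j$. Under any context, a query gives one of $b_1,\dots,b_K$ with probability exactly $q$. The $K$ success probabilities therefore sum to at most $cKnq$. For some $j$, the success probability is at most $c\theta=\theta-\theta^2$.

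An algorithm designed for this $j$ makes $t=\lceil\sqrt n\rceil$ queries with the empty context. If it sees $z_j$ or $b_j$, it uses that answer as the context of its remaining queries, which then have law $\pi_j$. It succeeds with probability at least
\[
\big(1-(1-1/K)^t\big)\big(1-(1-q)^{n-t}\big)\ \longrightarrow\ 1-e^{-\theta}\ \ge\ \theta-\theta^2/2\qquad(n\to\infty).
\]
For large $n$ the two success probabilities differ by at least $\theta^2/4$.
\end{proof}

\section{Limitation and Discussion}

\paragraph{Realizability.}
Like those of \citet{yu2025}, our results assume exact realizability on all contexts. We use it on contexts with repeated answers, which may be rare in pretraining, and a trained model need not treat copies as independent evidence. Proposition~\ref{prop:rf}(a) improves the earlier bound without copying answers. We report no experiments.

\paragraph{Cost and rewards.}
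We count queries and not tokens, and we take the observed reward as the true objective. Envelope BoN requires exact likelihoods and exact arithmetic, and we do not claim that its choice of $h_C$ can be computed efficiently. Whether Theorem~\ref{thm:env} has an efficient version that tolerates approximate likelihoods remains open.

\end{document}
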